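\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Sharp Error Bounds For Information\\ In The Non-Stationary Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direct method estimates the information in a neural response from $m$ repeated trials of length $n$. Vu, Yu and Kass (2008) showed that, for fixed $n$ and finite entropies, the estimate converges to a time-average of Kullback-Leibler divergences, whether or not the response is stationary. We determine how many trials this takes. For every $m$, every $n$ and every sequence of response distributions on a countable set, we give an explicit formula, correct up to absolute constants, for the mean absolute error under the least favorable dependence within a trial. It yields a necessary and sufficient condition for almost sure convergence to hold uniformly over a family of experiments. We then consider the largest error along the divergence plot when there are $K$ possible words and the response has memory $\tau$. We find its exact worst-case order, both for the plug-in estimate and for the best possible estimate. The plug-in plot is uniformly consistent if and only if $m\gg \tau K+\log^3 n$, and some plot is if and only if $m\gg \tau K/\log K+\log^3 n$.
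\end{abstract}

\section{Introduction}

The \emph{direct method} \cite{Strong} turns the responses to a repeated stimulus into an estimate of information. Vu, Yu and Kass \cite{VYK} identified what it estimates when stationarity fails: the average over time of the divergence between the current response distribution and the overall one. They also recommended plotting this divergence against time. Their theorem allows any dependence within a trial, but it fixes the experiment while the number of trials tends to infinity, and it gives no rate.

Experiments often have few trials and many time points. The examples in \cite{VYK} have 10 trials of 200 words each. The purpose of this paper is to replace the limit by matching upper and lower bounds for experiments of any size. We show that:
\begin{enumerate}
\item the worst-case error of the information estimate is governed by two explicit functionals of the response distributions, and bounded entropy controls neither of them; and
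\item the whole divergence plot can require far more trials than its time-average, by a factor proportional to the memory of the response, whichever estimator is used.
\end{enumerate}

Earlier work on error bounds mostly concerns independent observations. Plug-in estimates of entropy and mutual information are consistent on countable sets, with no universal rate \cite{AK}. Upper bounds and worst-case rates for the plug-in entropy are given in \cite{Paninski,JVHW17,CKKW}, and the best entropy estimates save a logarithmic factor in sample size \cite{VV,JVHW15,WY}. The results closest to our second one are the minimax rates of \cite{HJW,Bu} for one divergence estimated from two independent samples. We compare with them in Section~\ref{sec:plot}.

We first review the direct method and the theorem of \cite{VYK}. A decomposition of the error then leads to a theorem on the information estimate, which we illustrate with two examples. A second theorem treats the divergence plot. The optimal estimator and the proofs are in the appendix.

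\section{Review of the direct method}

Let $R_t^k$ be the word of spike counts observed at time $t=1,\ldots,n$ of trial $k=1,\ldots,m$. Words take values in a countable set. All probabilities are conditional on the stimulus, which we omit from the notation. We make the \emph{repeated trial assumption} of \cite{VYK} throughout:
\begin{quote}
The vectors $(R_1^k,\ldots,R_n^k)$, $k=1,2,\ldots$, are independent copies of one random vector $(R_1,\ldots,R_n)$.
\end{quote}
Write $P_t$ for the distribution of $R_t$, and put
\[
\bar P:=\frac1n\sum_{t=1}^n P_t,\qquad
D_t:=D(P_t\|\bar P)=\sum_r P_t(r)\log\frac{P_t(r)}{\bar P(r)},\qquad
I:=\frac1n\sum_{t=1}^n D_t .
\]
Logarithms are natural, and terms of probability zero are omitted from such sums. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$, and $a\wedge b$ for $\min(a,b)$.

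\paragraph{The plug-in estimate}
Let $\hat P_t$ be the empirical distribution of $R_t^1,\ldots,R_t^m$, and let $\hat P$ be its average over $t$. With $H$ denoting entropy, the estimates of $D_t$ and $I$ are
\[
\hat D_t:=D(\hat P_t\|\hat P),\qquad
\hat I:=H(\hat P)-\frac1n\sum_{t=1}^nH(\hat P_t)=\frac1n\sum_{t=1}^n\hat D_t .
\]
We write $\hat I_m$ when the number of trials needs to be shown. Theorem~1 of \cite{VYK} states that if $n$ is fixed and every $H(P_t)$ is finite, then $\hat I$, each $\hat D_t$, and the individual plug-in entropies converge to their population values with probability 1 as $m\to\infty$. We are concerned with $\hat I$ and $\hat D_t$.

\section{Results}

The errors of the entropies in $\hat I$ can be large and yet cancel, so we do not bound them separately. Define
\[
\pi(r):=\sum_{t=1}^nP_t(r),\qquad w_t(r):=\frac{P_t(r)}{\pi(r)},\qquad
i_t(r):=\log\frac{P_t(r)}{\bar P(r)} .
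\]
Since $i_t\le\log n$ and $Ee^{-i_t(R_t)}\le1$, the variable $i_t(R_t)$ has finite moments of all orders. Its mean is $D_t$. Adding and subtracting $\sum_r\hat P_t(r)i_t(r)$ gives
\begin{equation}\label{eq:split}
\hat D_t-D_t=Z_t+U_t,\qquad
Z_t:=\frac1m\sum_{k=1}^m i_t(R_t^k)-D_t,\qquad
U_t:=\sum_r\hat P_t(r)\log\frac{\hat P_t(r)}{n\hat P(r)w_t(r)} .
\end{equation}
Let $Z$ and $U$ be the time-averages of $Z_t$ and $U_t$. Then $EZ=0$. Also $U\ge0$, because $U$ is the divergence of the distribution $\hat P_t(r)/n$ on pairs $(t,r)$ from the distribution $\hat P(r)w_t(r)$. It follows that $EU=E(\hat I-I)\le E|\hat I-I|$, and hence that $E|Z|\le 2E|\hat I-I|$. We record this as a proposition.

\begin{proposition}\label{pro:split}
The error is $\hat I-I=Z+U$, and
$\max\{EU,\tfrac12E|Z|\}\le E|\hat I-I|\le EU+E|Z|$.
\end{proposition}

\subsection{How many trials are needed?}

Both $EU$ and $E|Z|$ depend on the joint law of a trial. Their largest possible values can nevertheless be read off from $P_1,\ldots,P_n$. The quantity that governs $EU$ is
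\[
B_m:=\frac1n\sum_{t=1}^n\sum_rP_t(r)\,
\log\min\left\{1+\frac{1-P_t(r)}{mP_t(r)},\ \frac1{w_t(r)}\right\}.
\]
For $E|Z|$, let $i_t^*$ be the quantile function of $i_t(R_t)$, and let $W$ be the random variable
\[
W:=\frac1n\sum_{t=1}^n i_t^*(u)-I,\qquad u\text{ uniform on }(0,1).
\]
For an integrable $X$ with mean zero, put
\[
v_m(X):=\inf\left\{v>0:\ E\min\left(\frac{X^2}{mv},|X|\right)\le v\right\},
\qquad V_m:=v_m(W).
\]
This is a rescaling of the $K$-function of Klass \cite{Klass}. Note that $v_m(X)\le(EX^2/m)^{1/2}$.

\begin{theorem}\label{thm:info}
For all $m,n\ge1$ and all distributions $P_1,\ldots,P_n$ on a countable set,
\[
\frac1{60}\,(B_m+V_m)\ \le\ \sup E|\hat I-I|\ \le\ 5\,(B_m+V_m),
\]
where the supremum is over all joint laws of a trial with these marginals. Moreover:
\begin{enumerate}
\item For every such law and every $\delta>0$,
\[
P\Big(\sup_{j\ge m}|\hat I_j-I|>\delta\Big)\le\frac{5(B_m+V_m)}{\delta}.
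\]
\item For every such law,
\[
E\,\frac1n\sum_{t=1}^n|\hat D_t-D_t|\le 5B_m+\sqrt{10B_m}+\frac3n\sum_{t=1}^nv_m\big(i_t(R_t)-D_t\big).
\]
\item Let $\mathcal F$ be any family of sequences $(P_1,\ldots,P_n)$, with $n$ allowed to vary, and let $\sup_{\mathcal F}$ range over all joint laws with marginals in $\mathcal F$. The following are equivalent as $m\to\infty$:
\begin{enumerate}
\item $\sup_{\mathcal F}P(\sup_{j\ge m}|\hat I_j-I|>\delta)\to0$ for every $\delta>0$;
\item $\sup_{\mathcal F}E|\hat I_m-I|\to0$;
\item $\sup_{\mathcal F}B_m\to0$, and the variables $W$ are uniformly integrable over $\mathcal F$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof identifies the two unfavorable cases. If the response is independent across time, the bias is at least $B_m/40$. If the variables $i_t(R_t)$ rise and fall together, the error is at least $V_m/18$.

For a single experiment $B_m\le\sum_r\min\{1/m,\pi(r)\}\to0$, so condition (c) always holds. This recovers the convergence of $\hat I$ in \cite{VYK} without the entropy assumption. That special case could also be deduced from the continuity of $I$ in total variation for fixed $n$. The real gain is that the trial length, the word length and the stimulus may all change with $m$: the worst-case error vanishes exactly when $B_m+V_m\to0$. The third statement is an analogue, for the information estimate, of Chung's uniform strong law for sample means \cite{Chung} and its converse \cite{WLR}.

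\subsection{Entropy does not determine the error}

The logarithm in $B_m$ is small if word $r$ is seen often at time $t$. It is also small if nearly all occurrences of $r$ are at time $t$. Bias therefore comes only from words that are both poorly sampled and shared between times.

For example, let $n\ge3$, and let every $P_t$ spread mass $1/\log n$ evenly over the same $n$ words and put the rest on one further word. The total and noise entropies are at most $1+\log2$, and $I=V_m=0$. However,
\[
B_m=\frac1{\log n}\log\min\Big\{1+\frac{n\log n-1}{m},\,n\Big\}+O(1/m),
\]
which tends to $1-\alpha$ when $m\sim n^\alpha$ and $0<\alpha<1$. So bounded entropies do not give convergence uniformly in $n$, even for an i.i.d.\ response.

For a second example, let $P_t$ put mass $1/2$ on word $0$ and mass $1/2$ on word $t$. The noise entropy is $\log 2$ and $B_m\le1/(2m)$. Here $W=\pm\frac12\log n$ and $V_m=(\log n)/(2\sqrt m)$, so the requirement is $m\gg\log^2n$.

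Neither difficulty arises if the number of words is bounded. With $K\ge2$ words and $n\ge2$ we have $B_m\le(K-1)/m$ and
$n^{-1}\sum_tEe^{|i_t(R_t)|}\le1+\sum_{t,r}P_t(r)w_t(r)\le 1+(K\wedge n)$.
Hence $n^{-1}\sum_tE\,i_t(R_t)^2\le C\log^2(K\wedge n)$, and
\begin{equation}\label{eq:finite}
E|\hat I-I|\le C\left(\frac Km+\frac{\log(K\wedge n)}{\sqrt m}\right).
\end{equation}
Thus $m\gg K$ trials suffice, whatever the trial length and the dependence. By the second statement of the theorem, they also make the divergence plot accurate on average over time.

\subsection{Plotting the divergence}\label{sec:plot}

A divergence plot is read for its isolated peaks, so its largest error matters. Say that the response has \emph{memory at most $\tau$} if $(R_s)_{s\le t}$ and $(R_s)_{s\ge t+\tau}$ are independent for every $t$. The case $\tau=1$ is independence across time, and $\tau=n$ imposes nothing beyond the repeated trial assumption. For an estimator $T=(T_1,\ldots,T_n)$ based on $m$ trials, let
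\[
\mathcal R(T):=\sup E\max_{1\le t\le n}|T_t-D_t| ,
\]
where the supremum is over all laws on $\{0,\ldots,K-1\}^n$ with memory at most $\tau$.

\begin{theorem}\label{thm:plot}
Let $m\ge1$, $n\ge2$, $K\ge2$ and $1\le\tau\le n$, and put
\[
\epsilon:=\sqrt{\frac{\tau\log(K\wedge n)+\log^3n}{m}} .
\]
Then the plug-in estimate and the best estimate satisfy
\[
1\wedge\mathcal R(\hat D)\asymp1\wedge\left(\frac{\tau K}{m}+\epsilon\right),
\qquad
1\wedge\inf_T\mathcal R(T)\asymp1\wedge\left(\frac{\tau K}{m\log K}+\epsilon\right).
\]
In particular, along any sequence of values of $(m,n,K,\tau)$:
\begin{enumerate}
\item $\mathcal R(\hat D)\to0$ if and only if $(\tau K+\log^3n)/m\to0$; and
\item $\inf_T\mathcal R(T)\to0$ if and only if $(\tau K/\log K+\log^3n)/m\to0$.
\end{enumerate}
\end{theorem}

This settles how far the uniformity in $t$ of \cite{VYK} extends to long trials. Consider binary words. By (\ref{eq:finite}), the information estimate needs only $m\to\infty$. The plot needs $m\gg\log^3n$ if the response is independent across time, and $m\gg n$ if only the repeated trial assumption is made.

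Han, Jiao and Weissman \cite{HJW} and Bu et al.\ \cite{Bu} estimate one divergence $D(P\|Q)$, where $P\le fQ$, from independent i.i.d.\ samples of sizes $m_1$ and $m_2$. They show that the minimax root mean squared error is of order
\[
\frac{K}{m_1\log K}+\frac{Kf}{m_2\log K}+\frac{\log f}{\sqrt{m_1}}+\sqrt{\frac f{m_2}},
\]
under side conditions that include $f\ge c\log^2K$ and $\log m_1\le C\log K$. They also show that a modified plug-in estimate loses the factors $\log K$. Substituting $f=n$, $m_1=m$ and $m_2=mn/\tau$ suggests the first terms in Theorem~\ref{thm:plot}. It does not prove them, since here the observations are dependent and the pooled sample contains the sample at time $t$. Theorem~\ref{thm:plot} has no side conditions, and it gives the exact cost of estimating all $n$ divergences at once. The bias terms are unchanged, while the two stochastic terms grow by different factors, $\sqrt{\log n}$ and $\sqrt{\log(K\wedge n)}$.

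\section{Discussion}

The information estimate and the divergence plot have the same justification when the experiment is fixed and trials are unlimited. They differ when trials are long and few. Dependence within a trial can raise the bias of the information estimate by at most a constant factor over the independent case. For the plot, it can multiply the number of trials required by the length of the memory.

The lower bounds show why. A word that appears at one time only, in every recorded trial, produces a high peak in the plot. If a rare trial repeats that word in a long burst, the word is more common overall than it appears, and the true peak is lower. An estimator cannot account for bursts that have not been observed. Claims about individual peaks therefore need either many trials or an assumption about dependence across time.

Both theorems describe worst cases over the dependence, and a particular response may behave better. The constants have not been optimized. The estimator in the appendix requires $K$ and $\tau$ and is designed to attain the rate; we make no claim about its performance with ten trials.

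\appendix
\section{Appendix}

\subsection{A rate-optimal estimate of $D_t$}\label{sec:estimator}

The estimate rests on a nearly unbiased estimate of the logarithm of a Poisson mean. We start from harmonic numbers, as in \cite{Grassberger}, and add a correction of degree proportional to $\log K$. Corrections of this degree are due to \cite{JVHW15,WY}, and were applied to divergences in \cite{HJW,Bu}. Those papers use best polynomial approximation; here a Laguerre expansion gives a closed form. Let
\[
d:=\lceil\tfrac1{10}\log K\rceil,\qquad A:=1+d3^d\le CK^{1/8},\qquad
c_i:=\int_0^1\frac{2z^i}{1+z}\,dz .
\]
With $\gamma$ denoting Euler's constant, define for $j=0,1,\ldots$
\[
\ell(j):=\sum_{i=1}^j\frac1i-\gamma-(-2)^j\sum_{i=0}^{d-1}(c_i-c_d)\binom ij .
\]

Next we extract Poisson counts from the trials. Suppose $m\ge2$. Form two disjoint groups of $m':=\lfloor m/2\rfloor$ trials, and let $\nu:=m'/8$. Draw independent Poisson variables $\kappa_0$, with mean $\nu$, and $\kappa_1,\ldots,\kappa_n$, with mean $\nu/\tau$. If $\kappa_0>m'$, or if some $\tau$ consecutive members of $\kappa_1,\ldots,\kappa_n$ sum to more than $m'$, declare failure and set every $\tilde D_t$ to zero.

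Otherwise, let $N_{tr}$ count word $r$ at time $t$ in the first $\kappa_0$ trials of the first group. Go through the second group cyclically: for $s=1,\ldots,n$ in turn, read the word at time $s$ from each of the next $\kappa_s$ trials. Let $M_r$ count word $r$ among all these readings. The estimate is
\[
\tilde D_t:=\frac1\nu\sum_{r:\,N_{tr}\ge1}N_{tr}\Big[\ell(N_{tr}-1)-\ell(M_r)+\log\frac n\tau\Big].
\]
The loss is convex, so the randomization can be averaged out without increasing the risk.

\subsection{Proofs}

Write $\phi(x,y):=x\log(x/y)-x+y\ge0$, with $\phi(0,y)=y$. If $N$ is binomial$(m,p)$ with mean $\lambda>0$, and $q=1-p$, then $E[(N-\lambda)^2(N+\lambda)]=\lambda q(q-p+2\lambda)$. The Cauchy-Schwarz inequality therefore gives
\begin{equation}\label{eq:binom}
E\,\frac{(N-\lambda)^2}{N+\lambda}\ge\frac{\lambda q}{1+2\lambda}.
\end{equation}
The first two lemmas bound the two terms of Proposition~\ref{pro:split}.

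\begin{lemma}\label{lem:bias}
For every joint law, $EU\le5B_m$. If $R_1,\ldots,R_n$ are independent, then $EU\ge B_m/40$.
\end{lemma}

\begin{proof}
Fix a word $r$ and discard the times with $P_t(r)=0$. Put $N_t=m\hat P_t(r)$, $\lambda_t=mP_t(r)$, $q_t=1-P_t(r)$, $N=\sum_tN_t$ and $\Lambda=\sum_t\lambda_t$. The contributions of $r$ to $mnU$ and to $mnB_m$ are $G$ and $\sum_t\beta_t$, where
\[
G:=\sum_tN_t\log\frac{N_t\Lambda}{N\lambda_t}=\sum_t\phi(N_t,\lambda_t)-\phi(N,\Lambda),
\qquad
\beta_t:=\lambda_t\log\Big(1+\frac{q_t\wedge(\Lambda-\lambda_t)}{\lambda_t}\Big).
\]
We have $G\ge0$ by the log-sum inequality, so it suffices to compare $EG$ with $\sum_t\beta_t$. Relabel the times so that $\lambda_1$ is largest, and let $\mu=\Lambda-\lambda_1$.

\emph{Upper bound.} Let $N_t'$ be the count with the first trial omitted. By Jensen's inequality,
\[
E\phi(N_t,\lambda_t)=\lambda_tE\log\frac{1+N_t'}{\lambda_t}\le\lambda_t\log\Big(1+\frac{q_t}{\lambda_t}\Big).
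\]
Since $\log(1+x)\le2\log(1+x/2)$, this is at most $2\beta_t$ whenever $\Lambda-\lambda_t\ge1/2$. If $\mu\ge1/2$, that holds for all $t$, and $EG\le2\sum_t\beta_t$.

If $\mu<1/2$ and $\lambda_1<1/2$, then $q_t\ge1/2\ge(\Lambda-\lambda_t)/2$ for all $t$. Using $N_t\le N$ we get $EG\le\sum_t\lambda_t\log(\Lambda/\lambda_t)\le2\sum_t\beta_t$.

Finally, suppose $\mu<1/2\le\lambda_1$. For $t\ge2$ we have $E\phi(N_t,\lambda_t)\le2\beta_t$ and $\beta_t\ge\lambda_t\log2$. The rest of $EG$ is
\[
\Lambda\log\Lambda-\lambda_1\log\lambda_1-E[N\log N-N_1\log N_1]
\le\mu(1+\log\Lambda)-E[(N-N_1)\log N].
\]
Let $M$ be the contribution of the first trial to $N-N_1$. It is independent of $N_1'$, and $N\ge1+N_1'$ when $M\ge1$. Since $E(1+N_1')^{-1}\le1/\lambda_1$,
\[
E[(N-N_1)\log N]=mE[M\log N]\ge\mu E\log(1+N_1')\ge\mu\log\lambda_1 .
\]
So the rest is at most $\mu(1+\log2)\le3\sum_{t\ge2}\beta_t$, and $EG\le5\sum_t\beta_t$.

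\emph{Lower bound.} For $a\ge0$ let $F_t(a):=E[\phi(N_t,\lambda_t)-\phi(N_t+a,\lambda_t+a)]$. Then $F_t(0)=0$ and $F_t'(a)=\log(\lambda_t+a)-E\log(N_t+a)$ for $a>0$. Jensen's inequality gives $F_t'\ge0$ and $F_t''\le0$, so $F_t$ is nondecreasing and subadditive. With $S_t=N_1+\cdots+N_t$,
\[
G=\sum_t\big[\phi(N_t,\lambda_t)+\phi(S_{t-1},ES_{t-1})-\phi(N_t+S_{t-1},\lambda_t+ES_{t-1})\big].
\]
Each bracket is convex in $S_{t-1}$, which is independent of $N_t$. Hence $EG\ge\sum_tF_t(\sum_{s<t}\lambda_s)$. Adding the same bound for the reverse order, and using subadditivity,
\begin{equation}\label{eq:chain}
EG\ge\frac12\sum_tF_t(\Lambda-\lambda_t).
\end{equation}

We claim that $F_t(\Lambda-\lambda_t)\ge\beta_t/8$ for $t\ge2$. Write $\lambda=\lambda_t$, and note that $\Lambda-\lambda\ge\lambda$. For any $a$, the function $g(x)=\phi(x,\lambda)-\phi(x+a,\lambda+a)$ is convex, has minimum $g(\lambda)=0$, and satisfies $F_t(a)=Eg(N_t)$.

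If $\lambda>1/2$, take $a=\lambda$. By Pinsker's inequality,
\[
g(x)=x\log\frac{2x}{x+\lambda}+\lambda\log\frac{2\lambda}{x+\lambda}\ge\frac{(x-\lambda)^2}{2(x+\lambda)},
\]
and (\ref{eq:binom}) gives $F_t(a)\ge q_t/8\ge\beta_t/8$. If $\lambda\le1/2$, take $a=1\wedge(\Lambda-\lambda)\ge\lambda$. Then $g(0)=a\log(1+\lambda/a)\ge\lambda\log2$, and
\[
g(1)=\log(1+a/\lambda)-(1+a)\log(1+a)+a\log(\lambda+a)\ge\log(1+a/\lambda)-2\log2 .
\]
Also $P(N_t=0)\ge1/2$ and $P(N_t\ge1)\ge3\lambda/4$. So $F_t(a)$ is at least both $\frac12\lambda\log2$ and $\frac34\lambda g(1)$, and
$\beta_t\le\lambda g(1)+2\lambda\log2\le(\frac43+4)F_t(a)$. This proves the claim.

For the remaining index, $q_1\le q_t$ implies
\[
\beta_1\le q_1\wedge\mu\le\sum_{t\ge2}(q_t\wedge\lambda_t)\le\frac1{\log2}\sum_{t\ge2}\beta_t .
\]
With (\ref{eq:chain}) this gives $\sum_t\beta_t\le16(1+1/\log2)EG\le40EG$.
\end{proof}

The next lemma is due to Klass \cite{Klass}, with better constants. We include a short proof.

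\begin{lemma}\label{lem:klass}
If $X_1,\ldots,X_m$ are independent copies of an integrable $X$ with mean zero, then $v_m(X)/9\le E|m^{-1}\sum_kX_k|\le3v_m(X)$.
\end{lemma}

\begin{proof}
We may assume that $X$ is not identically zero, and rescale so that $mv_m(X)=1$. Then $mE(X^2\wedge|X|)=1$. Split each $X_k$ according to whether $|X_k|\le1$. This shows that $E|\sum_kX_k|\le1+2$, and that $S:=(\sum_kX_k^2)^{1/2}$ has mean at most $2$. Since $S\le|X_1|+(\sum_{k\ge2}X_k^2)^{1/2}$, Jensen's inequality gives
\[
ES=mE\frac{X_1^2}{S}\ge mE\frac{X_1^2}{|X_1|+2}\ge\frac13 .
\]
By symmetrization and Khintchine's inequality, $E|\sum_kX_k|\ge ES/(2\sqrt2)\ge1/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
The variable $Z$ is the mean of $m$ independent copies of $X=n^{-1}\sum_ti_t(R_t)-I$. Among sums with given marginals, the comonotone sum is largest in convex order \cite{MN}; that is, $Ef(X)\le Ef(W)$ for all convex $f$. Replacing the copies of $X$ by copies of $W$ one at a time, Lemma~\ref{lem:klass} gives $E|Z|\le3V_m$. The upper bound now follows from Proposition~\ref{pro:split} and Lemma~\ref{lem:bias}.

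The same two results give $E|\hat I-I|\ge B_m/40$ under independence. For a second joint law, draw $u$ uniformly, and then draw each $R_t$ from $P_t$ conditioned on $i_t(R_t)=i_t^*(u)$. The marginals are correct and $X=W$. So $E|\hat I-I|\ge\frac12E|Z|\ge V_m/18$. The lower bound follows because $40+18\le60$.

For the first numbered statement we use a standard reverse martingale argument; see \cite{MR}. Let $\mathcal G_j$ be generated by the unordered collection of the first $j$ trials together with all later trials. As the number of trials varies, $Z$ is a reverse martingale for $(\mathcal G_j)$. The estimate is a convex function of $(\hat P_1,\ldots,\hat P_n)$, so $\hat I_{j+1}$ is at most the average of its leave-one-out versions, which is $E(\hat I_j\mid\mathcal G_{j+1})$. Thus $|Z|+U$ is a nonnegative reverse submartingale that dominates $|\hat I-I|$. Doob's maximal inequality gives the statement.

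For the second, write $\alpha(t,r)=\hat P_t(r)/n$ and $\beta(t,r)=\hat P(r)w_t(r)$, so that $U=D(\alpha\|\beta)$. By Pinsker's inequality,
\[
\frac1n\sum_t|U_t|\le\sum_{t,r}\alpha\Big|\log\frac\alpha\beta\Big|\le U+2\sum_{t,r}(\beta-\alpha)_+\le U+\sqrt{2U}.
\]
Now apply (\ref{eq:split}) and the two lemmas.

For the third, note that $V_m\le v$ if and only if $E\min\{W^2/(mv),|W|\}\le v$. This inequality implies $E[|W|;|W|>mv]\le v$. Conversely, under uniform integrability it holds for each $v>0$ and all large $m$, uniformly over $\mathcal F$. So $\sup_{\mathcal F}V_m\to0$ is equivalent to uniform integrability, and (b) is equivalent to (c) by the main inequality. The first statement shows that they imply (a).

It remains to show that (a) implies (b). Let $h_k$ be the information estimate computed from trial $k$ alone. Given the data, choose a time $T$ and one of the first $j$ trials, uniformly and independently. Let $R$ be the word found there, so that $\hat I_j$ is the mutual information $I(T;R)$. For any function $Y$ of the chosen trial index, the chain rule gives
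$I(T;R)\le I(T;R\mid Y)\le I(T;R)+H(Y)$. Taking $Y$ to be the index itself, and then the indicator that the index is $j$, we get
\begin{equation}\label{eq:onetrial}
\hat I_j\le\frac1j\sum_{k=1}^jh_k,\qquad 0\le(j-1)\hat I_{j-1}+h_j-j\hat I_j\le j\log2 .
\end{equation}
Consequently $\sup_{j\ge m}|\hat I_j-I|\le1$ forces $|h_j-I|\le3j$ for all $j>m$. The $h_j$ are i.i.d., so this has probability at most $\exp\{-\sum_{j>m}P(|h_1-I|>3j)\}$. By (a), the sum tends to zero uniformly over $\mathcal F$. Hence $\sup_{\mathcal F}E(h_1-I-a)_+\to0$ as $a\to\infty$. Since $E\hat I_m\ge I$, the first part of (\ref{eq:onetrial}) gives
\[
\tfrac12E|\hat I_m-I|\le E(\hat I_m-I)_+\le\delta+aP(\hat I_m-I>\delta)+E(h_1-I-a)_+ .
\]
Letting $m\to\infty$, then $a\to\infty$ and $\delta\to0$, proves (b).
\end{proof}

We use three more lemmas for Theorem~\ref{thm:plot}. The first controls the linear parts of the error. Let $\psi(x):=e^x-1-x$.

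\begin{lemma}\label{lem:max}
Suppose $\epsilon\le1$ and $m/24\le\nu\le m$. Let $X_1,\ldots,X_n$ be random variables such that one of the following holds for all $t$ and all real $\theta$:
\begin{align}
\log Ee^{\theta\nu X_t}&\le\nu\sum_rP_t(r)\psi(\theta f_t(r)),\quad\text{where $f_t=i_t$ or $f_t=i_t+1$;}\label{eq:mgf1}\\
\log Ee^{\theta\nu X_t/\tau}&\le\frac\nu\tau\sum_r\pi(r)\psi(\theta w_t(r)).\label{eq:mgf2}
\end{align}
Then $E\max_t|X_t|\le C\epsilon$.
\end{lemma}

\begin{proof}
Assume (\ref{eq:mgf1}) and let $\sigma=\log(3n+3)$. We have $Ee^{|f_t(R_t)|}\le e(n+1)$, so $Ee^{|f_t(R_t)|/\sigma}\le e$. Expanding $\psi$ in its power series, the right side of (\ref{eq:mgf1}) is at most $e\nu\theta^2\sigma^2$ for $|\theta|\le1/\sigma$. For $0<\theta\le1/\sigma$ it follows that
\[
E\max_t|X_t|\le\frac{\log(2n)}{\theta\nu}+e\theta\sigma^2 .
\]
Take $\theta=\sigma^{-1}\sqrt{(\log n)/m}$, which is allowed because $m\ge\max(1,\log^3n)$.

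Assume (\ref{eq:mgf2}) and let $\omega_t=\max_rw_t(r)\le1$. Since $\sum_tw_t(r)=1$, we have $\sum_t\omega_t\le K\wedge n$. Since $\sum_r\pi(r)w_t(r)^2\le\omega_t$, the right side of (\ref{eq:mgf2}) is at most $\nu\theta^2\omega_t/\tau$ for $|\theta|\le1/\omega_t$. For $x>0$, Chernoff's bound with $\theta=\pm(x\wedge1)/(2\omega_t)$ gives
\[
P(|X_t|>x)\le2e^{-y/\omega_t},\qquad y:=\frac{\nu(x\wedge x^2)}{4\tau}.
\]
If $y\ge1$, then $e^{-y/\omega_t}\le\omega_te^{-y}$, and so $P(\max_t|X_t|>x)\le2(K\wedge n)e^{-y}$. Integrating over $x$ gives $E\max_t|X_t|\le C(\epsilon+\epsilon^2)\le C\epsilon$.
\end{proof}

\begin{lemma}\label{lem:log}
The function $\ell$ satisfies $|\ell(j)-\log(j+1)|\le A/(j+1)$. If $M$ is Poisson with mean $\mu>0$ and $\eta=\ell(M)-\log\mu$, then
\[
\mu|E\eta|\le\frac8d,\qquad \mu E\eta^2\le CA^2,\qquad E\big(\mu\eta-(M-\mu)\big)^2\le CA^2 .
\]
\end{lemma}

\begin{proof}
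The last term of $\ell(j)$ vanishes for $j\ge d$, and its absolute value is at most $2\sum_{i<d}3^i\le3^d$. The rest of $\ell(j)$ is within $1/(j+1)$ of $\log(j+1)$. This proves the first assertion.

Let $L_i(x)=\sum_j\binom ij(-x)^j/j!$ be the Laguerre polynomials, and put
$l_i:=e^{-\mu}L_i(2\mu)=E[(-2)^M\binom iM]$. We use the following standard facts \cite[Chapters V and VII]{Szego}, where $0\le z<1$:
\[
|l_i|\le1,\qquad 2\mu l_i=(2i+1)l_i-il_{i-1}-(i+1)l_{i+1},\qquad
\sum_{i\ge0}z^il_i=\frac{e^{-\mu(1+z)/(1-z)}}{1-z}.
\]
The mean of $\sum_{i=1}^M1/i$ is
\[
\int_0^1\frac{1-e^{-\mu s}}s\,ds=\log\mu+\gamma+\int_1^\infty\frac{e^{-\mu s}}{s}\,ds .
\]
Substituting $s=(1+z)/(1-z)$ turns the last integral into $\int_0^1\frac2{1+z}\sum_iz^il_i\,dz$. Subtracting the mean $\sum_{i<d}(c_i-c_d)l_i$ of the correction leaves
\[
E\eta=\int_0^1\frac2{1+z}\sum_{i\ge0}z^{\max(i,d)}l_i\,dz .
\]
Fix $z$. Let $e_i=0$ for $i\le d$, and $e_i=iz^{i-1}(1-z)$ for $i>d$. The recurrence gives
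\[
2\mu\sum_iz^{\max(i,d)}l_i=\sum_i(e_{i+1}-e_i)l_i .
\]
The sequence $e_i$ is unimodal and tends to zero. It is at most $2z^{d/2}$, because $iy^{i-1}(1-y)\le1$ for $y=\sqrt z$. So the right side is at most $4z^{d/2}$ in absolute value, and $\mu|E\eta|\le4\int_0^1z^{d/2}dz\le8/d$.

For the second moments, suppose first that $\mu\ge1$. Applying $0\le x-1-\log x\le(x-1)^2/x$ to $x=(M+1)/\mu$ gives
\[
|\mu\eta-(M-\mu)|\le1+\frac{A\mu+(M+1-\mu)^2}{M+1}.
\]
For $f\ge0$ we have $E[f(M)/(M+1)^2]\le2\mu^{-2}E[f(M-2);M\ge2]$. Since $E(M-1-\mu)^4\le C\mu^2$, the last bound of the lemma follows. It implies the middle one because $E(M-\mu)^2=\mu$. If $\mu<1$, then $|\eta|\le A+M+\log(1/\mu)$. This gives the middle bound, which now implies the last.
\end{proof}

\begin{lemma}\label{lem:fano}
Suppose $J\ge2$ laws $Q_1,\ldots,Q_J$ with memory at most $\tau$ have divergence plots that are pairwise at least $s$ apart in the maximum norm. If $mD(Q_j\|Q)\le\frac1{16}\log J$ for some law $Q$ and all $j$, then $\mathcal R(T)\ge s/8$ for every $T$.
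\end{lemma}

\begin{proof}
This is the usual reduction to testing \cite[Chapter 2]{Tsybakov}. Any rule for identifying $j$ errs with average probability at least $1/4$, by Fano's inequality if $J\ge3$, and by Pinsker's inequality and the triangle inequality if $J=2$. The rule that selects the plot nearest to $T$ errs only when the error of $T$ is at least $s/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plot}]
We begin with the upper bounds. For each we may assume that the stated rate is at most 1. Words with $\pi(r)=0$ are discarded.

\emph{Upper bound for the plug-in estimate.} Let $\rho_r=\hat P(r)/\bar P(r)$. From (\ref{eq:split}),
\begin{equation}\label{eq:plug}
\hat D_t-D_t=Z_t-Y_t+\sum_r\phi\big(\hat P_t(r),\rho_rP_t(r)\big),
\end{equation}
where
\[
Y_t:=\sum_rP_t(r)(\rho_r-1)=\frac1m\sum_{k=1}^m\sum_{s=1}^n\big[w_t(R_s^k)-Ew_t(R_s)\big].
\]
Every bounded $X$ satisfies $\log Ee^{\theta(X-EX)}\le E\psi(\theta X)$. So $Z_t$ satisfies (\ref{eq:mgf1}) with $\nu=m$. Split the times into $\tau$ residue classes modulo $\tau$. The responses within a class are independent, and H\"older's inequality across classes, as in \cite{Janson}, shows that $Y_t$ satisfies (\ref{eq:mgf2}) with $\nu=m$. By Lemma~\ref{lem:max}, these two terms contribute at most $C\epsilon$.

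For the last term of (\ref{eq:plug}), write $x=\hat P_t(r)$, $y=P_t(r)$, $\rho=\rho_r$ and $\pi=\pi(r)$. Then $y\le\pi$, $x\le\rho\pi$, and
\[
\phi(x,\rho y)=\phi(x,y)-x\log\rho+y(\rho-1),\qquad \phi(\rho,1)\ge\frac{(\rho-1)^2}{2\max(\rho,1)} .
\]
If $\rho\ge1/2$, use $xs\le\phi(x,y)+y(e^s-1)$ with $s=-\log\rho$ to get
\[
\phi(x,\rho y)\le2\phi(x,y)+y(\rho-1)^2/\rho\le2\phi(x,y)+4\pi\phi(\rho,1).
\]
If $\rho<1/2$, then $-x\log\rho\le\pi/e\le4\pi\phi(\rho,1)$, and the same final bound holds. So the last term of (\ref{eq:plug}) lies between $0$ and $2D(\hat P_t\|P_t)+4nD(\hat P\|\bar P)$.

Theorem I.3 of \cite{Agrawal} states that $Ee^{sD(\hat P_t\|P_t)}\le(1-s/m)^{-(K-1)}$ for $0\le s<m$. Taking $s=m/2$ gives $E\max_tD(\hat P_t\|P_t)\le2(K+\log n)/m$. The splitting into residue classes gives $\operatorname{Var}\hat P(r)\le\tau\bar P(r)/(mn)$. Hence
\[
nED(\hat P\|\bar P)\le n\sum_r\frac{\operatorname{Var}\hat P(r)}{\bar P(r)}\le\frac{\tau K}m .
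\]
Altogether $\mathcal R(\hat D)\le C(\tau K/m+\epsilon)$.

\emph{Upper bound for $\tilde D$.} Here $m\ge K/\log K>2$ and $m\ge\log^3n$. By a Poisson tail bound, the construction of Section~\ref{sec:estimator} fails with probability at most $(n+1)(e/8)^{m'}$. The error is then at most $\log n$, so failure contributes at most $C/\sqrt m$ to the risk.

If there is no failure, two readings from the same trial of the second group are at least $\tau$ apart in time. Given the $\kappa$'s, all these readings are therefore independent. So it suffices to bound the risk in an ideal experiment with no failure, in which the first group is unlimited and each reading from the second comes from a fresh trial. In that experiment $N_{tr}$ and $M_r$ are Poisson with means
\[
\lambda_{tr}=\nu P_t(r),\qquad\mu_r=\nu\pi(r)/\tau .
\]
For each $t$ the $N_{tr}$ are independent. The $M_r$ are independent of each other and of all the $N_{tr}$. Put
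\[
\eta_r=\ell(M_r)-\log\mu_r,\qquad \xi_r=\mu_r\eta_r-(M_r-\mu_r),
\]
\[
\zeta_{tr}=N_{tr}[\ell(N_{tr}-1)-\log\lambda_{tr}]-(N_{tr}-\lambda_{tr}),
\]
where the product is read as zero if $N_{tr}=0$. Since $\lambda_{tr}=\tau w_t(r)\mu_r$,
\begin{align*}
\tilde D_t-D_t={}&\frac1\nu\sum_r(N_{tr}-\lambda_{tr})(i_t(r)+1)-\frac\tau\nu\sum_rw_t(r)(M_r-\mu_r)\\
&+\frac1\nu\sum_r\zeta_{tr}-\frac1\nu\sum_r(N_{tr}-\lambda_{tr})\eta_r-\frac\tau\nu\sum_rw_t(r)\xi_r .
\end{align*}
The two sums on the first line satisfy (\ref{eq:mgf1}) and (\ref{eq:mgf2}) with equality, so they contribute at most $C\epsilon$. We bound the other three with Lemma~\ref{lem:log}.

First, $E\zeta_{tr}=\lambda_{tr}E[\ell(N_{tr})-\log\lambda_{tr}]$, so $|E\zeta_{tr}|\le8/d$. Also $|\zeta_{tr}|\le A+\phi(N_{tr},\lambda_{tr})$, and $P(\phi(N_{tr},\lambda_{tr})>x)\le2e^{-x}$ by Chernoff's bound. Bernstein's inequality for subexponential variables and a union bound give
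\[
E\max_t\Big|\sum_r\zeta_{tr}\Big|\le\frac{8K}d+CA\big(\sqrt{K\log n}+\log n\big).
\]
Next, bounding a maximum by the square root of a sum of squares,
\[
E\max_t\Big|\sum_r(N_{tr}-\lambda_{tr})\eta_r\Big|\le\Big(\sum_{t,r}\lambda_{tr}E\eta_r^2\Big)^{1/2}
=\Big(\tau\sum_r\mu_rE\eta_r^2\Big)^{1/2}\le CA\sqrt{\tau K}.
\]
In the same way, since $|E\xi_r|\le8/d$ and $\sum_{t,r}w_t(r)^2\le K$,
\[
E\max_t\Big|\sum_rw_t(r)\xi_r\Big|\le\frac{8K}d+CA\sqrt K .
\]
Now $A\sqrt K\le CK/\log K$ and $A\sqrt{K\log n}\le K/\log K+A^2\log K\log n$. Moreover $A^2\log K\le C\sqrt m$, because $m\ge K/\log K$. Collecting terms gives $\mathcal R(\tilde D)\le C(\tau K/(m\log K)+\epsilon)$.

\medskip
For the lower bounds it suffices to treat each term of the rates separately. Let $b=\max(1,\lfloor\tau/2\rfloor)$, so that $b\asymp\tau$, $b\le\tau$ and $b\le n/2$. A \emph{burst} is a block of $b$ consecutive times that all carry the same random word. In each construction the bursts and the remaining times are mutually independent, so the memory is at most $\tau$. Times that are not mentioned carry word $0$.

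\emph{The term $\sqrt{\tau\log(K\wedge n)/m}$.} Let $J=\max(1,\lfloor(K\wedge n)/4\rfloor)$, and let $R_t=t$ for $t\le J$. Follow these times by $\lceil J/b\rceil$ bursts. They fit because $2J+b-1\le n$. Assign each of the words $1,\ldots,J$ to one burst, with at most $b$ words per burst. A burst carries its assigned word $r$ with probability $\theta_r/b$, and otherwise carries $0$. Then
\[
D_t=\log\frac n{1+\theta_t},\qquad t\le J .
\]
Under $Q_0$ let every $\theta_r$ be $1/4$. Under $Q_j$ change $\theta_j$ to $(1+\delta)/4$, where $\delta=1\wedge\frac14\sqrt{b\log(J+1)/m}$. Bounding divergence by $\chi^2$ distance,
$D(Q_j\|Q_0)\le(\delta/4b)^2(4b+4/3)\le\delta^2/b$.
The $J+1$ plots are pairwise at least $\log(1+\delta/5)\ge\delta/6$ apart. Lemma~\ref{lem:fano} gives
\begin{equation}\label{eq:lower1}
\inf_T\mathcal R(T)\ge c\Big(1\wedge\sqrt{\tau\log(K\wedge n)/m}\Big).
\end{equation}
This also covers the term $\sqrt{\log^3n/m}$ when $n$ is bounded by an absolute constant, and the terms $\tau K/m$ and $\tau K/(m\log K)$ when $K$ is.

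\emph{The term $\sqrt{\log^3n/m}$.} Let $n\ge16$, $J=\lfloor\sqrt n\rfloor$ and $\delta=\frac18(1\wedge\sqrt{(\log J)/m})$. Under $Q$ let $R_1,\ldots,R_J$ be independent fair bits. Under $Q_j$ change $P_j(1)$ to $1/2+\delta$, so that $D(Q_j\|Q)\le4\delta^2$. The value $\theta=\bar P(1)\le n^{-1/2}$ is the same under every $Q_j$. The divergence of Bernoulli$(p)$ from Bernoulli$(\theta)$ is convex in $p$, and its derivative at $1/2$ is $\log((1-\theta)/\theta)\ge\frac14\log n$. So the plots are pairwise at least $\frac14\delta\log n$ apart, and Lemma~\ref{lem:fano} gives the bound.

\emph{The term $\tau K/m$ for the plug-in estimate.} Let $J=K-1\ge2$, and let $R_1$ be uniform on $\{1,\ldots,J\}$. Follow it by one burst that carries each of these words with probability $p=1/(bJ)$, and otherwise carries $0$. Then
\[
\hat D_1-D_1=\sum_{r=1}^J\hat P_1(r)\log\frac{2\hat P_1(r)}{\hat P_1(r)+b\hat P_2(r)} .
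\]
Each summand is convex in $\hat P_1(r)$, which is independent of $\hat P_2(r)$. Let $N$ be binomial$(m,p)$, $\lambda=mp$ and $X=(N-\lambda)/(2\lambda)$. By Jensen's inequality, the bound $x-\log(1+x)\ge x^2/(4(1+x))$ for $x\ge-1/2$, and (\ref{eq:binom}),
\[
E\hat D_1-D_1\ge E[X-\log(1+X)]\ge E\frac{(N-\lambda)^2}{8\lambda(N+\lambda)}\ge\frac{1-p}{8(1+2\lambda)}\ge c\Big(1\wedge\frac{\tau K}m\Big).
\]

\emph{The term $\tau K/(m\log K)$.} We use the moment matching method and change of measure of \cite{WY}; see also \cite{HJW,Bu}. By (\ref{eq:lower1}) we may assume $J:=K-2\ge10^4$. In this part let $d=\lceil\log K\rceil$.

Consider $f(y)=y^{-1}\log(1+y)$ on $[1,1+40d^2]$. A polynomial of degree at most $d$ within $1/20$ of $f$ would be bounded by 1. By Markov's inequality for polynomials, its derivative would be bounded by $1/20$. This would force $f(1)-f(3)\le1/5$, whereas $f(1)-f(3)=\frac13\log2>1/5$. So no such polynomial exists. By the Hahn-Banach and Riesz theorems, there are two probability measures on this interval whose first $d$ moments agree and whose integrals $a$ and $a'$ of $f$ differ by at least $1/10$.

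Multiply each measure by $1/y$ and put the missing mass at zero. This gives two priors for a variable $X\in[0,41d^2]$, again with the same first $d$ moments. Under both, $EX=1$ and $E\log^2(1+X)\le EX=1$. The means of $\log(1+X)$ are $a$ and $a'$.

Draw $X_1,\ldots,X_J$ independently from one of the priors, and put
\[
\delta=10^{-5}\Big(\frac1J\wedge\frac b{md}\Big),\qquad\Sigma=1+\frac\delta b\sum_{r=1}^JX_r .
\]
Let $P_1(r)=\delta$ for $1\le r\le J$, with the remaining mass on word $J+1$. Follow time 1 by one burst that carries word $r\in\{1,\ldots,J\}$ with probability $\delta X_r/(b\Sigma)$, and word $0$ with probability $1/\Sigma$. Then
\[
D_1=\log n-\delta J\Theta,\qquad\Theta:=\frac1J\sum_{r=1}^J\log(1+X_r/\Sigma).
\]
Under the first prior $E|\Theta-a|\le J^{-1/2}+E\log\Sigma\le10^{-2}+10^{-5}\le1/80$. The same holds with $a'$ under the second.

It remains to compare the laws of the data under the two priors. Only the bursts matter. Given the $X_r$, take independent Poisson counts with mean $8m$ for word $0$ and mean $8m\delta X_r/b$ for word $r$. Arranged in random order, these words form a Poisson number of i.i.d.\ draws from the law of the burst. There are fewer than $m$ of them with probability at most $(8e^{-7})^m<1/100$. For $r\ge1$ the Poisson mean is at most $u:=328\cdot10^{-5}d$. Expand the Poisson probabilities in powers of the mean and cancel the matching moments. The two laws of the count of word $r$ then differ in total variation by at most
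\[
\sum_{i+j>d}\frac{u^{i+j}}{i!\,j!}=\sum_{l>d}\frac{(2u)^l}{l!}\le\sum_{l>d}\Big(\frac{2eu}d\Big)^l\le\sum_{l>d}e^{-2l}\le K^{-2}.
\]
The counts are independent across words under each prior. So the two laws of the $m$ trials differ in total variation by at most $1/K+2/100\le1/4$.

For any statistic $S$ it follows that $E|S-a|+E'|S-a'|\ge\frac34|a-a'|\ge3/40$, where $E$ and $E'$ refer to the two priors. Hence the mean of $|S-\Theta|$ is at least $1/40$ under one of them. Taking $S=(\log n-T_1)/(\delta J)$ gives
\[
\mathcal R(T)\ge\frac{\delta J}{40}\ge c\Big(1\wedge\frac{\tau K}{m\log K}\Big).
\]
This completes the proof of the two rates. The numbered statements follow because $\log(K\wedge n)\le CK/\log K$.
\end{proof}

\end{document}
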